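# Indirect Data-Driven Stability Analysis of Switched Linear Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of an unknown switched linear system can be certified by identifying a model and measuring how often its predictions are inaccurate. Vuille, Berger and Jungers turned this idea into an upper bound on the joint spectral radius. They assume that the state is uniform on the sphere, that the mode probabilities have a known positive lower bound, that the additive noise has a known tail bound $p(W)$, and that state, mode and noise are independent. Their proof relies on an extremal problem for balls inscribed in convex hulls of subsets of the sphere. We give a short, self-contained proof that needs neither convex hulls nor the extremal problem: a singular vector of the worst mode defines one cone, and it suffices to estimate its volume. Under the same assumptions, the argument improves their factor $1-p(W)$ to $1-\frac12p(W)$, so that the bound can also be used with no information on the size of the noise.

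## 1 Introduction

The worst-case growth rate of a switched linear system is its joint spectral radius (JSR) [6]. When the system is known only through sampled transitions, a Lyapunov inequality cannot be tested at every state. Statistical methods show only that it fails with small probability. The mathematical task is to convert this probability into an upper bound on the JSR.

Vuille, Berger and Jungers [10] recently did so for the *indirect* approach, in which the Lyapunov function is computed from an identified model. Their main theorem [10, Theorem 12] bounds the JSR of the true system in terms of the contraction rate of the model and the probability of a large prediction error.

**Contributions.** We give a simpler proof of that theorem, under the sampling assumptions of [10], which are recalled in Section 2. The idea is to exhibit samples on which the Lyapunov inequality must fail. If a mode expands too much, it does so throughout an explicit cone around its most expanded direction. A single linear functional detects this expansion, with or without noise, and the measure of the cone is bounded from below in one line.

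The resulting statement (Theorem 3) is slightly stronger than the original: the factor $1-p(W)$ becomes $1-\frac12p(W)$. We also derive the finite-sample guarantee for an independent validation set (Corollary 7). Finally, given the scenario-optimization estimate used in [10], the same lemma yields the *direct* bound [10, Theorem 18] with no further computation (Corollary 8).

### Related work

The conversion of a violation probability into a JSR bound is due to Kenanian, Balkan, Jungers and Tabuada [7]. It was combined with sharper scenario estimates in [2], and extended to bounded noise in [1], from which the noise margin used below originates. The proof in [10] follows this line of work and has three stages.

1. The noise is removed. For each mode, one bounds the measure of the states at which the model is inaccurate, and then of those at which the true mode fails to contract [10, Lemma 13].
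2. The latter set is transformed linearly and projected back to the sphere, and the distortion of its measure is estimated [7, Theorem 15].
3. Contraction is extended to the convex hull of the remaining points. The largest ball in this hull is then controlled by showing that, among all sets of a given measure, a spherical cap is the worst one to remove [7, Proposition 13].

Our proof has no counterpart of the third stage and does not use the intermediate sets of the first. What remains of the second is display (7) below, which proves the determinant estimate of [7] for a single cone.

Two other ideas are borrowed. Bounding $\|Ax\|_2$ from below by the component of $x$ along a leading singular vector is classical in randomized norm estimation; see Dixon [5]. Dettmann and Zhang [4] use it, together with cap areas, for the stabilizability radius of switched systems. The use of the symmetry $x\mapsto-x$ to obtain the factor $1-\frac12p(W)$ comes from the analysis of the direct approach in [10, Lemma 21], where the noise is absolutely continuous. Here it amounts to a choice of sign, and applies to the indirect approach and to any noise law.

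### Notation

We let $n\ge2$ and $[m]=\{1,\dots,m\}$. The Euclidean unit sphere and ball of $\mathbb R^n$ are $\mathbb S^{n-1}$ and $\mathbb B$, and $\operatorname{vol}$ is the Lebesgue measure. For a symmetric matrix $P\succ0$, we write
$$
\|x\|_P=\sqrt{x^\top Px},\qquad
\kappa(P)=\sqrt{\frac{\det P}{\lambda_{\min}(P)^n}},\qquad
\overline\kappa(P)=\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}.
$$

## 2 Problem Statement

A *switched linear system* (SLS) is a set $\mathcal A=\{A_1,\dots,A_m\}\subseteq\mathbb R^{n\times n}$ of *modes*. Its trajectories are the sequences satisfying $\xi(t+1)\in\{A_j\xi(t):j\in[m]\}$. Its JSR $\rho(\mathcal A)$ is the infimum of the rates $r\ge 0$ for which an estimate $\|\xi(t)\|_2\le Mr^t\|\xi(0)\|_2$ holds with one constant $M$ for all trajectories and times.

The *contraction rate* associated with $P\succ0$ is
$$
\gamma(P,\mathcal A)=\max_{j\in[m]}\ \max_{x\ne0}\frac{\|A_jx\|_P}{\|x\|_P}.
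$$
Every trajectory satisfies $\|\xi(t)\|_P\le\gamma(P,\mathcal A)^t\|\xi(0)\|_P$, so that
$$
\rho(\mathcal A)\le\gamma(P,\mathcal A). \tag{1}
$$
The goal is to bound the right-hand side without knowing $\mathcal A$.

### 2.1 Sampling model

A *sample* is a triple $(x,j,w)\in\mathbb S^{n-1}\times[m]\times\mathbb R^n$ with law
$$
\pi=\mu^{\rm state}\times\mu^{\rm mode}\times\mu^{\rm noise},
$$
where $\mu^{\rm state}$ is uniform. Only $x$ and $y=A_jx+w$ are observed. The two assumptions are those of [10].

**Assumption 1 (Mode excitation).** For some $\alpha>0$, we have $\mu^{\rm mode}(j)\ge\alpha$ for every $j\in[m]$.

**Assumption 2 (Noise tail bound).** For each $W\ge0$, a number $p(W)\in[0,1]$ is given such that $\mu^{\rm noise}(\{w:\|w\|_2>W\})\le p(W)$.

### 2.2 Cones and caps

The uniform measure of the directions in an open cone $C\subseteq\mathbb R^n$ is a ratio of volumes:
$$
\mu^{\rm state}(C\cap\mathbb S^{n-1})=\frac{\operatorname{vol}(C\cap\mathbb B)}{\operatorname{vol}(\mathbb B)}. \tag{2}
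$$
For $c\in[0,1]$, let $s(c)$ be this quantity for the circular cone $\{z:v^\top z>c\|z\|_2\}$, where $v$ is any unit vector. Then $s$ is a decreasing bijection from $[0,1]$ to $[0,\frac12]$, and we denote its inverse by $\zeta$.

This is the function $\zeta$ of [10]. Indeed, the standard formula for the area of a spherical cap [9] reads $s(c)=\frac12I(1-c^2;\frac{n-1}2;\frac12)$, where $I$ is the regularized incomplete beta function. Hence
$$
\zeta(t)=\sqrt{1-I^{-1}\big(2t;\tfrac{n-1}2;\tfrac12\big)}.
$$
As usual, we set $\zeta(t)=0$ for $t\ge\frac12$, and a bound with zero denominator is read as $+\infty$.

## 3 Indirect Approach

We first prove the main theorem. We then explain how its one statistical input is obtained from data.

### 3.1 From prediction errors to a bound on the JSR

Let $\hat{\mathcal A}=\{\hat A_1,\dots,\hat A_{\hat m}\}$ be a model of $\mathcal A$. Its *prediction error* and the tail of this error are
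$$
e(x,j,w)=\min_{k\in[\hat m]}\|A_jx+w-\hat A_kx\|_2,\qquad Q(\epsilon)=\pi(\{e>\epsilon\}).
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. For every model $\hat{\mathcal A}$ and all $P\succ0$, $\epsilon>0$, $W\ge0$ and $\hat q\ge Q(\epsilon)$,*
$$
\rho(\mathcal A)\le
\frac{\gamma(P,\hat{\mathcal A})+(\epsilon+W)\sqrt{\overline\kappa(P)}}
{\zeta\!\left(\dfrac{\hat q\,\kappa(P)}{\alpha\,(2-p(W))}\right)}. \tag{3}
$$

**Remark 4.** Theorem 3 contains [10, Theorem 12]. There, $P$ minimizes $\gamma(P,\hat{\mathcal A})$ subject to $I\preceq P\preceq\delta I$, the minimum is denoted by $\rho_{\rm quad}(\hat{\mathcal A},\delta)$, and the conclusion, for $p(W)<1$, is
$$
\rho(\mathcal A)\le
\frac{\rho_{\rm quad}(\hat{\mathcal A},\delta)+(\epsilon+W)\sqrt{\overline\kappa(P)}}
{\zeta\!\left(\dfrac{\hat q\,\kappa(P)}{2\alpha\,(1-p(W))}\right)}. \tag{4}
$$
This follows from (3), because $2-p(W)\ge2(1-p(W))$ and $\zeta$ is nonincreasing.

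In [10, Definition 10], the noise enters $e$ with the opposite sign; our sign makes $e$ the observed residual. Both versions are covered, since the law of $-w$ satisfies Assumption 2 with the same $p$.

The theorem rests on the next lemma. It concerns the samples whose *observed* transition violates a given rate $r$:
$$
V(r,P)=\{(x,j,w):\|A_jx+w\|_P>r\|x\|_P\}.
$$

**Lemma 5.** *Let Assumptions 1 and 2 hold. For all $P\succ0$, $r\ge0$, $W\ge0$ and $q\ge\pi(V(r,P))$,*
$$
\gamma(P,\mathcal A)\le
\frac{r+W\sqrt{\overline\kappa(P)}}
{\zeta\!\left(\dfrac{q\,\kappa(P)}{\alpha\,(2-p(W))}\right)}. \tag{5}
$$

**Proof.** The statement is invariant under scaling of $P$, so let $\lambda_{\min}(P)=1$. With $L=P^{1/2}$, we have
$$
\det L=\kappa(P),\qquad \|x\|_2\le\|Lx\|_2=\|x\|_P\le\sqrt{\overline\kappa(P)}\,\|x\|_2. \tag{6}
$$
Put $g=\gamma(P,\mathcal A)$ and $b=W\sqrt{\overline\kappa(P)}$. As $\zeta\le1$, we may assume that $g>r+b$. Let $c=(r+b)/g\in[0,1)$.

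Fix a mode $j$ attaining $g$. Then $g$ is the largest singular value of $LA_jL^{-1}$, so there are unit vectors $u,v$ with $u^\top LA_j=g\,v^\top L$. Consider the cone
$$
C=\{x:v^\top Lx>c\|Lx\|_2\}.
$$
Its image $LC$ is the circular cone that defines $s(c)$, and $L^{-1}\mathbb B\subseteq\mathbb B$ by (6). Therefore, by (2),
$$
\mu^{\rm state}(C\cap\mathbb S^{n-1})
\ge\frac{\operatorname{vol}(C\cap L^{-1}\mathbb B)}{\operatorname{vol}(\mathbb B)}
=\frac{\operatorname{vol}(LC\cap\mathbb B)}{\det L\,\operatorname{vol}(\mathbb B)}
=\frac{s(c)}{\kappa(P)}. \tag{7}
$$

Let $\sigma\in\{-1,1\}$. If $x\in\sigma C\cap\mathbb S^{n-1}$ and $\sigma u^\top Lw\ge-b$, then $(x,j,w)\in V(r,P)$, because
$$
\|A_jx+w\|_P\ \ge\ \sigma u^\top L(A_jx+w)\ \ge\ g\,v^\top L(\sigma x)-b\ >\ (r+b)\|x\|_P-b\ \ge\ r\|x\|_P .
$$
Every $w$ satisfies $\sigma u^\top Lw\ge-b$ for at least one sign, and for both signs if $\|w\|_2\le W$. The probabilities of these two noise events thus add up to at least $2-p(W)$. The cones $C$ and $-C$ are disjoint and have equal measure, so independence and (7) give
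$$
q\ \ge\ \alpha\,(2-p(W))\,\frac{s(c)}{\kappa(P)}.
$$
Solving for $s(c)$ and applying the nonincreasing function $\zeta$, we find that $c=(r+b)/g$ is at least the denominator of (5). This proves (5). ∎

**Proof of Theorem 3.** Let $r=\gamma(P,\hat{\mathcal A})+\epsilon\sqrt{\overline\kappa(P)}$. If $e(x,j,w)\le\epsilon$, then for some $k$,
$$
\|A_jx+w\|_P\le\|\hat A_kx\|_P+\epsilon\sqrt{\lambda_{\max}(P)}\le r\|x\|_P,
$$
since $\|x\|_P\ge\sqrt{\lambda_{\min}(P)}$. Hence $\pi(V(r,P))\le Q(\epsilon)\le\hat q$, and (3) follows from (1) and Lemma 5. ∎

**Remark 6.** The choice $W=0$, $p(0)=1$ is valid for every noise law. It cannot be used in (4), whereas (3) becomes
$$
\rho(\mathcal A)\le\frac{\gamma(P,\hat{\mathcal A})+\epsilon\sqrt{\overline\kappa(P)}}{\zeta\big(\hat q\,\kappa(P)/\alpha\big)}.
$$
The noise must still be independent of the state and the mode, but its size enters only through $\hat q$.

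### 3.2 Estimating the tail of the prediction error

A valid $\hat q$ is obtained, as in [10], by binomial-tail inversion [3, 8]. For $\beta\in(0,1)$ and $0\le k\le N$, let
$$
\Phi(q;k;N)=\sum_{i=0}^k\binom Ni q^i(1-q)^{N-i},\qquad
\overline q_\beta(k)=\max\{q\in[0,1]:\Phi(q;k;N)\ge\beta\}.
$$
For $k<N$, this is the unique solution of $\Phi(q;k;N)=\beta$. The next statement is the finite-sample guarantee [10, Theorem 15], with (3) in place of (4). We include the standard argument.

**Corollary 7.** *Let Assumptions 1 and 2 hold. Fix $\hat{\mathcal A}$, $\epsilon>0$ and $\beta\in(0,1)$. Draw $N$ i.i.d. samples from $\pi$, independently of any data used to choose $\hat{\mathcal A}$ and $\epsilon$, and let $F$ be the number of them with $e>\epsilon$. With probability at least $1-\beta$, inequality (3) holds with $\hat q=\overline q_\beta(F)$, simultaneously for all $P\succ0$ and $W\ge0$.*

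**Proof.** The count $F$ is binomial with parameters $N$ and $Q=Q(\epsilon)$. If $Q>\overline q_\beta(F)$, then $\Phi(Q;F;N)<\beta$. The latter event is either empty or of the form $\{F\le k_0\}$ with $\Phi(Q;k_0;N)<\beta$, so its probability is less than $\beta$. Outside this event, Theorem 3 applies. ∎

## 4 Direct Approach

In the direct approach, no model is built. From $N\ge d=n(n+1)/2$ i.i.d. observations $(x_i,y_i)$ and a parameter $\delta\ge1$, one computes a solution $(\gamma_\star,P_\star)$ of
$$
\min_{r\ge0,\ I\preceq P\preceq\delta I}\ r
\qquad\text{subject to}\qquad \|y_i\|_P\le r\|x_i\|_P\quad\text{for all } i\in[N],
$$
with ties broken as in [2]. For absolutely continuous noise, the proof of [10, Theorem 18] starts from the scenario estimate
$$
\pi^N\Big(\pi\big(V(\gamma_\star,P_\star)\big)\le\overline q_\beta(d-1)\Big)\ge1-\beta. \tag{8}
$$
It is quoted there from [1, Eqs. (18)–(19)], which applies [2, Theorem 6]. We do not reprove (8). Lemma 5 replaces all the remaining steps, including [10, Lemma 21].

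**Corollary 8.** *Let Assumptions 1 and 2 and the estimate (8) hold. With probability at least $1-\beta$, for all $W\ge0$,*
$$
\rho(\mathcal A)\le
\frac{\gamma_\star+W\sqrt{\overline\kappa(P_\star)}}
{\zeta\!\left(\dfrac{\overline q_\beta(d-1)\,\kappa(P_\star)}{\alpha\,(2-p(W))}\right)}.
$$

**Proof.** On the event in (8), apply (1) and Lemma 5 with $r=\gamma_\star$, $P=P_\star$ and $q=\overline q_\beta(d-1)$. ∎

This is exactly the bound of [10, Theorem 18].

## 5 Conclusion

Under the sampling assumptions of [10], the indirect stability bound follows from one pair of singular vectors and the inclusion of an ellipsoid in a ball. There is no need to search for the worst shape of the violation set, because an excessive contraction rate forces violations on an explicit cone. The indirect and direct bounds are both instances of Lemma 5. They differ only in how the pair $(r,P)$ is chosen and how the probability of $V(r,P)$ is estimated.
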